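# Loops and Route Length in the Net Rates of Back-Pressure in Wired Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Li, Eryilmaz and Ekici proposed running back-pressure on counters, cancelling opposite transmissions, and routing packets along the remaining net rates. Their proof that these routes are loop-free rests on an unproved monotonicity assumption. We show that both the assumption and the loop-freeness can fail, and we determine how long the routes can be.

We consider static wired networks with bidirectional links, integer capacities and bounded integer arrivals. Let $\theta$ be twice the largest total capacity at a node plus the largest arrival batch. Suppose there is one destination, or each link breaks ties in favor of the commodity it served in the previous slot. Then, at every stable load and for every network size, the total net rate is at most $2\theta+1$ times that of a minimum-hop multicommodity flow, plus $\theta$ times the rate of dummy packets. The linear dependence on the degree is necessary.

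Uniformly random tie-breaking behaves differently. On a bounded-degree network with $m$ links and two flows, from a suitable initial state, it gives routes of mean length $\Omega(\sqrt m)$ where $O(\log m)$ is possible. An upper bound matches this up to a logarithmic factor. We also obtain utility and mean-delay guarantees with no explicit dependence on the number of nodes.

## I. Introduction

Back-pressure [2], combined with a flow controller, approaches maximum network utility without knowledge of routes or traffic [3], [4]. Its weights contain no notion of distance, and it can keep links busy far from any useful path. The resulting delays are a main obstacle to its use.

Xiong, Li, Eryilmaz and Ekici [1] suggested that good routes are nevertheless present in its long-run behavior. They subtract the rates of each commodity in the two directions of each link and forward packets in proportion to the differences. They assume that mean queue lengths decrease strictly along every link with positive net rate [1, Assumption 2], and deduce that the routes have no loops. They prove the assumption for certain tandem networks and leave the general case open. They also ask how far the delay of their design is from fundamental lower bounds. Loop-freeness would not answer this, since a loop-free route can visit every node.

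This paper compares the net rates directly with the shortest routing that the capacities allow. All results assume the wired model of Section II, with integer data and stable queues.

- **Net rates can contain loops** (Proposition 1). The example has eight nodes, one flow and unequal capacities. It starts empty and attains exactly optimal utility.

- **Net rates approximate a minimum-hop flow** (Theorem 1). With one destination, or with *sticky* tie-breaking, the approximation factor depends only on the capacity at a node and the arrival batch size. Dummy packets add a separate term. The factor is tight in the degree (Proposition 3).

- **The tie-breaking rule matters polynomially** (Theorem 2). The uniform rule of [1] can give routes of length $\Omega(\sqrt m)$ on a network where the sticky rule gives $O(\log m)$. This example uses a chosen initial state. A nearly matching upper bound holds from every initial state.

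- **Utility and delay bounds need not grow with unused parts of the network** (Proposition 4 and Theorem 3). In the usual $O(1/K)$ utility gap, hop-weighted traffic and the capacity at the destinations replace the number of nodes. A variant of the design in [1] that gives up a fraction $\epsilon$ of each rate has mean delay within a factor $O(\theta/\epsilon)$ of the best possible at the full rates.

Earlier work obtains short or loop-free routes by changing the algorithm. The min-resource algorithm subtracts a threshold $M$ from the weights and approaches a minimum-hop flow as $M\to\infty$ [5], [6]. Other designs use hop-count queues [7] or link reversal [8], and proximal updates give bounded queues [9]. Our results concern the original weights, that is, $M=0$. We know of no earlier size-independent bound on route length in that case.

Our Lyapunov function is the inner product of the queue vectors in consecutive slots. Long and Narayanan [11] used it to prove that the diffusion game of [10] has eventual period at most two, and similar energies appear in threshold networks [12]. That game is single-commodity back-pressure without sources or destinations. What is new here is to balance the decrease of this function against the traffic entering a multicommodity network, and to compare it with an optimal flow.

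The analysis of random ties uses entropy production, in the spirit of [13], and the classical sum-and-difference transformation for two commodities [14]. The order $\sqrt m$ also appears in bounds for electrical routing [15].

Section II gives the model. Section III presents the counterexample and the Lyapunov framework. Section IV contains the results on route length, utility and delay, and Section V concludes. Longer proofs are in the Appendix.

## II. System Model and Objective

The network is a finite connected graph $(\mathcal N,\mathcal L)$ with $m$ links, operating in slotted time. Link $e$ has a positive integer capacity $c_e$, shared by its two directions. Let $c(i)$ be the total capacity at node $i$, and let $\Delta=\max_i c(i)$. Commodities are indexed by their destinations $d\in\mathcal D$. Each source-destination pair injects at most $A$ packets per slot, where $A$ is a positive integer. Put
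$$\theta=2\Delta+A .$$

Orient each link arbitrarily. A flow $f$ assigns a signed vector $f_e\in\mathbb R^{\mathcal D}$ to each link. Its divergence $(\operatorname{div}f)_i^d$ is the net outflow of commodity $d$ from $i$. Node vectors have coordinates $(i,d)$ with $i\ne d$.

### A. Objective

For a rate vector $y\ge0$, define
$$\mathrm{OPT}(y)=\min\Big\{\sum_e\|f_e\|_1:\ \operatorname{div}f=y,\ \ \|f_e\|_1\le c_e\ \text{ for all }e\Big\}.$$
We call $y$ *routable* if such a flow exists. Since a hop takes one slot, any policy that delivers rates $y$ has mean hop count and mean delay at least $\mathrm{OPT}(y)/\|y\|_1$. Our objective is to compare back-pressure with this bound.

When utilities are used, each $U_{sd}$ is increasing, strictly concave and differentiable. We write $U$ for their sum, and $x^*$ for its maximizer over routable vectors with entries at most $A$.

### B. Background

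Discrete-time back-pressure (DTBP), as in [1], keeps integer prices $P_i^d[t]\ge0$, with $P_d^d=0$. The initial state is deterministic. For $e=(i,j)$ let
$$w_e=(P_i^d-P_j^d)_{d\in\mathcal D},\qquad \mu_e=\|w_e\|_\infty .$$
If $\mu_e=0$, put $\mathcal M_e(P)=\{0\}$. Otherwise put
$$\mathcal M_e(P)=\{c_e\operatorname{sgn}(w_e^d)\,\mathbf 1_d:\ |w_e^d|=\mu_e\},$$
where $\mathbf 1_d$ is a coordinate vector.

---
**The DTBP policy**

- **Rate control.** Given the past, the arrival $X_s^d[t]\in\{0,\dots,A\}$ has mean $g_s^d(P_s^d[t])$, where $g_s^d$ is nonincreasing. Constant $g$ covers i.i.d. traffic. The *utility controller* with parameter $K>0$ is
$$g_s^d(p)=\arg\max_{0\le y\le A}\{KU_{sd}(y)-py\}.$$
- **Scheduling and routing.** Link $e$ transmits some $F_e[t]\in\mathcal M_e(P[t])$.
- **Price evolution.**
$$P[t+1]=P[t]+X[t]+Z[t]-\operatorname{div}F[t].\tag{1}$$
Here $Z_i^d[t]$ counts dummy packets. It is the excess, if any, of the total transmission of commodity $d$ out of $i$ over $P_i^d[t]$.
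---

Under the **uniform rule** of [1], given the past, the links choose independently and uniformly from the sets $\mathcal M_e$. A rule is **sticky** if, whenever $\mu_e>0$ and the commodity served in the previous slot attains $\mu_e$, that commodity is served again, in the direction of its current price difference. With one destination, every rule is sticky.

If the prices are only counters, one may set $Z=0$ and let them become negative. All upper bounds below also hold for this **signed** variant.

We assume stability, meaning $\limsup_T T^{-1}\sum_{t<T}\mathbb E\|P[t]\|_1<\infty$. Under the utility controller this is automatic. Indeed, the conditional drift of $\|P\|_2^2$ is at most
$$\text{const}+2\langle P,g(P)\rangle-2\sum_e c_e\mu_e,\tag{2}$$
where $\sum_e\mu_e\ge\|P\|_\infty$ and $g(p)\to0$ as $p\to\infty$.

An overbar denotes the limit of $T^{-1}\sum_{t<T}\mathbb E[\cdot]$. If limits do not exist, take any subsequence along which the finitely many averages used below converge. Put
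$$x=\bar X,\qquad z=\bar Z,\qquad \Lambda=\|x\|_1+\|z\|_1,$$
and assume $x\neq0$. Stability and bounded increments give $\mathbb E\|P[T]\|_1=o(T)$. Hence $\operatorname{div}\bar F=x+z$, and $\Lambda\le\sum_{d}c(d)\le\Delta|\mathcal D|$.

The **net rates** on $e=(i,j)$ are $\hat r_{ij}^d=(\bar F_e^d)^+$ and $\hat r_{ji}^d=(-\bar F_e^d)^+$, so that $\|\hat r\|_1=\sum_e\|\bar F_e\|_1$. *Net-rate routing* forwards a commodity-$d$ packet from $i$ to $j$ with probability proportional to $\hat r_{ij}^d$. Let $\hat h$ be its mean hop count when packets enter at rates $x$, and let $h^*=\mathrm{OPT}(x)/\|x\|_1$.

**Lemma 1.** *Under net-rate routing, packets entering at rates $x$ reach their destinations almost surely. They use each directed link at rate at most $\hat r_{ij}^d$. Thus $x$ is routable and $\hat h\le\|\hat r\|_1/\|x\|_1$.*

*Proof.* Fix $d$. Let $o_i=\sum_j\hat r_{ij}^d$, and let $\Pi$ be the forwarding matrix on $\mathcal N\setminus\{d\}$, with a zero row where $o_i=0$. Flow conservation gives $o\ge x^d+o\Pi$. Iterating gives $o\ge\sum_{k\ge0}x^d\Pi^k$, and the right side is the vector of visit rates. It is therefore finite, and it vanishes at nodes with no outgoing link. ∎

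## III. A Two-Slot Framework for Net Rates

### A. Loops in the net rates

On a link without ties, the net rate of a single commodity records which endpoint has the higher price more often. As in Condorcet's voting paradox, such majority comparisons need not be transitive.

Consider one flow from $s$ to $d$ on the two paths
$$s\overset{7}{\text{---}}a_1\overset{22}{\text{---}}a_2\overset{21}{\text{---}}a_3\overset{7}{\text{---}}d,\qquad s\overset{12}{\text{---}}b_1\overset{36}{\text{---}}b_2\overset{36}{\text{---}}b_3\overset{12}{\text{---}}d,$$
with capacities as marked. Add unit-capacity links $(a_1,b_3)$ and $(a_2,b_3)$.

**Proposition 1.** *Run DTBP on this network from the empty state. Use the utility controller with any utility $U$, any $A\ge31$ and any $K\ge127/U'(31)$, randomly rounding each mean injection to an adjacent integer. Then $x=x^*=19$, $z=0$, and*
$$\hat r_{a_1a_2}=\tfrac{22}3,\qquad \hat r_{a_2b_3}=\hat r_{b_3a_1}=\tfrac13,\qquad \bar P_{a_2}<\bar P_{b_3}<\bar P_{a_1}.$$

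*Proof.* See Appendix A. ∎

Thus Assumption 2 of [1] is false, and the loop-freeness in Proposition 2 of [1] fails without it.

### B. The two-slot balance

For $t\ge1$, define the *dissipation* of link $e$ and its indicator by
$$D_e[t]=\langle w_e[t],\,F_e[t]+F_e[t-1]\rangle,\qquad I_e[t]=\mathbb 1\{D_e[t]>0\}.$$
A link that reverses its previous transmission dissipates nothing.

In one slot, a price at node $i$ changes by an amount in $[-c(i),\,c(i)+A]$. Hence each coordinate of $w_e$ changes by at most $\theta_e$, where we take $\theta_e=c(i)+c(j)$ if neither endpoint is a source and $\theta_e=\theta$ otherwise.

**Lemma 2.** *Under any tie-breaking rule:*

*(a) $D_e[t]$ is a nonnegative integer multiple of $c_e$, and $\bar D_e\ge c_e(2\bar\mu_e-\theta_e)$.*

*(b) If $D_e[t]=0$ and $F_e[t]\ne0$, then $-F_e[t-1]\in\mathcal M_e(P[t])$.*

*(c) The total dissipation satisfies*
$$\sum_e\bar D_e\ \le\ 2\,\overline{\langle P,X\rangle}+\theta\Lambda\ \le\ 2\langle\bar P,x\rangle+\theta\Lambda .\tag{3}$$

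*Proof.* We have $\langle w_e[t],F_e[t]\rangle=c_e\mu_e[t]$ and $\langle w_e[t],F_e[t-1]\rangle\ge-c_e\mu_e[t]$. Both inner products are multiples of $c_e$. When $\mu_e[t]>0$, equality in the second relation means that $-F_e[t-1]$ is a maximizing action. Also,
$$\langle w_e[t],F_e[t-1]\rangle\ge c_e(\mu_e[t-1]-\theta_e).$$
These facts prove (a) and (b).

For (c), let $V[t]=\langle P[t-1],P[t]\rangle$ and $Y=X+Z$. Each summand of $V$ is at least $-\theta^2/4$, so $V$ is bounded below. By (1),
$$V[t+1]-V[t]=\langle P[t],P[t+1]-P[t-1]\rangle=\langle P[t],Y[t]+Y[t-1]\rangle-\sum_eD_e[t].\tag{4}$$
Sum over $t$ and shift the index of $Y[t-1]$. The boundary terms from the shift are $o(T)$ in mean. So $\sum_e\bar D_e$ is at most the average of $\langle P[t]+P[t+1],Y[t]\rangle$.

For the part involving $X$, use $P_i^d[t+1]\le P_i^d[t]+\theta$. For the part involving $Z$, suppose $Z_i^d[t]>0$. Then $P_i^d[t]$ is less than the outflow, and $P_i^d[t+1]$ equals the inflow plus $X_i^d[t]$. Their sum is at most $c(i)+A\le\theta$. This proves the first inequality.

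Finally, $\mathbb E[\xi g(\xi)]\le\mathbb E\xi\cdot\mathbb Eg(\xi)$ for nonincreasing $g$. Apply this to $\xi=P_s^d[t]$, with $t$ uniform on $\{0,\dots,T-1\}$, to obtain the second inequality. ∎

Unlike (2), the balance (3) has no constant summed over all nodes. This allows a comparison that charges only the links used by an optimal flow. Define
$$B=(\theta+1)\,\mathrm{OPT}(x)+\theta\Lambda .$$

**Proposition 2.** *Under any tie-breaking rule, $\sum_e c_e\bar I_e\le B$.*

*Proof.* Let $f$ attain $\mathrm{OPT}(x)$, and put $\phi_e=\|f_e\|_1\le c_e$. By Lemma 2(a), $\bar D_e/c_e$ is at least both $\bar I_e$ and $2\bar\mu_e-\theta$. Therefore
$$\bar D_e\ge(c_e-\phi_e)\bar I_e+\phi_e(2\bar\mu_e-\theta).$$
On the other hand,
$$\langle\bar P,x\rangle=\sum_e\langle\bar w_e,f_e\rangle\le\sum_e\phi_e\bar\mu_e .$$
Insert both estimates in (3). The terms containing $\bar\mu_e$ cancel, leaving
$$\sum_e(c_e-\phi_e)\bar I_e\le\theta\,\mathrm{OPT}(x)+\theta\Lambda .$$
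Add $\sum_e\phi_e\bar I_e\le\mathrm{OPT}(x)$. ∎

## IV. Route Length, Utility and Delay

### A. Sticky tie-breaking

**Theorem 1.** *Let DTBP be stable, with one destination or a sticky rule, and with any initial state. Then all transmissions, except for a set of total packet rate at most $B$, form pairs that cancel on the same link in consecutive slots. Consequently,*
$$\|\hat r\|_1\le B\le(2\theta+1)\,\mathrm{OPT}(x)+\theta\|z\|_1,$$
$$\hat h\le(2\theta+1)\,h^*+\theta\,\frac{\|z\|_1}{\|x\|_1}.$$
*In particular, $\hat h\le(2\theta+1)h^*$ for signed DTBP, and whenever the dummy rate is zero.*

*Proof.* Partition the busy slots of link $e$ into maximal runs of consecutive slots in which each transmission is the negative of the preceding one. In each run, pair the first transmission with the second, the third with the fourth, and so on. At most one transmission, of size $c_e$, is left over.

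If $F_e[t]\ne0$ and $I_e[t]=0$, then Lemma 2(b) and stickiness give $F_e[t]=-F_e[t-1]$. Hence every run that starts at a time $t\ge1$ has $I_e[t]=1$. The unpaired transmissions therefore have total rate at most $\sum_ec_e\bar I_e\le B$.

Paired transmissions do not contribute to $\bar F$. The remaining claims follow from $\|x\|_1\le\mathrm{OPT}(x)$ and Lemma 1. ∎

*Remark.* No spare capacity is required, and the factor does not depend on $K$, on $m$, or on the number of commodities. The bound includes the traffic carried by any loops.

The dependence on the degree cannot be improved.

**Proposition 3.** *There is an absolute constant $\gamma>0$ such that, for arbitrarily large $\Delta$, some unit-capacity network with one flow, one arrival per slot and empty initial state is stable under DTBP and has*
$$\hat h\ge\gamma\Delta\,h^*\qquad\text{and}\qquad\|\hat r\|_1\ge\gamma B .$$

*Proof.* See Appendix B. ∎

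### B. Uniform tie-breaking

Under the uniform rule, a link can send one commodity forward and then another backward without dissipating anything. Proposition 2 alone therefore does not bound the net rates. It does imply that the process looks almost the same when time is reversed.

Fix $\mathcal S\subseteq\mathcal L$. For $e\in\mathcal S$, consider the conditional law of $-F_e[t]$ given $P[t+1]$ and $(F_{e'}[t])_{e'\notin\mathcal S}$. Let $\tau_e[t]$ be its total variation distance from the uniform law on $\mathcal M_e(P[t+1])$. Below, $C$ denotes an absolute constant whose value may change.

**Lemma 3.** *For stable DTBP with the uniform rule, and every $\mathcal S$,*
$$\sum_{e\in\mathcal S}\bar\tau_e^{\,2}\le C\,B\log\Big(2+\frac{m|\mathcal D|}{B}\Big).$$

*Proof.* See Appendix C. ∎

This lemma gives both an upper and a lower bound on route length.

**Theorem 2.** *Consider DTBP with the uniform rule.*

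*(a) Every stable system, from every initial state, satisfies*
$$\|\hat r\|_1\le C\Delta\sqrt{mB\log\Big(2+\frac{m|\mathcal D|}{B}\Big)} .$$

*(b) For arbitrarily large $m$ there is a unit-capacity network with $\Delta=8$ and two flows that has the following property. Use the utility controller with logarithmic utilities, $A=2$, and rounding as in Proposition 1. For every sufficiently large even $K$, some initial state gives $x=x^*=(1,1)$, $z=0$, and*
$$h^*=O(\log m),\qquad \hat h=\Omega(\sqrt m).$$

*Proof.* For (a), take $\mathcal S=\mathcal L$. Given $P[t+1]$, the action $F_e[t+1]$ is uniform on $\mathcal M_e(P[t+1])$. Hence
$$\big\|\mathbb E\,(F_e[t+1]+F_e[t])\big\|_1\le2c_e\,\mathbb E\tau_e[t].$$
It follows that $\|\bar F_e\|_1\le\Delta\bar\tau_e$. Apply Cauchy–Schwarz and Lemma 3. Part (b) is proved in Appendix D. ∎

*Remark.* On the networks of (b), $B=O(\log m)$, so (a) gives $\hat h=O(\sqrt m\log m)$. On the same networks a sticky rule gives $\|\hat r\|_1=O(\log m)$ from every initial state. Its only cost is that each link remembers one commodity index.

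### C. Cross-layer policy

The two-slot balance also sharpens the usual utility and backlog estimates.

**Proposition 4.** *Let DTBP be stable, under any tie-breaking rule. With the utility controller,*
$$U(x)\ge U(x^*)-\frac{\theta\,(\mathrm{OPT}(x^*)+\Lambda)}{2K}.$$
*With i.i.d. arrivals such that $(1+\epsilon)x$ is routable, the source prices satisfy*
$$\langle\bar P,x\rangle\le\frac{\theta\,\big(\mathrm{OPT}((1+\epsilon)x)+\Lambda\big)}{2\epsilon}.$$

*Proof.* Let $f$ attain $\mathrm{OPT}(y)$ for a routable $y$. Lemma 2(a) gives
$$2\langle\bar P,y\rangle\le2\sum_e\|f_e\|_1\bar\mu_e\le\sum_e\bar D_e+\theta\,\mathrm{OPT}(y).\tag{5}$$
Together with (3), this yields
$$\overline{\langle P,\,y-g(P)\rangle}\le\tfrac12\theta\,(\mathrm{OPT}(y)+\Lambda).$$
For the second claim, take $y=(1+\epsilon)x$. For the first, take $y=x^*$. The definition of the controller gives $K\big(U(x^*)-U(g(P))\big)\le\langle P,x^*-g(P)\rangle$, and Jensen's inequality completes the proof. ∎

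We now combine these results in the three-layer architecture of [1]. The third layer replaces the token scheduler by an emulation of a product-form network, a technique taken from [17], [18].

---
**Cross-layer policy with parameter $0<\epsilon<1$**

- The first layer runs signed DTBP on counters, with a sticky rule and the utility controller.
- The second layer supplies the limiting rates $x$ and $\hat r$.
- The third layer splits each link $e$ into $c_e$ unit channels and simulates a continuous-time network. Virtual packets enter as independent Poisson streams of rates $(1-\epsilon)x$, follow net-rate routing, and choose a uniform channel at each hop. Each virtual channel uses processor sharing with unit service requirements. Each real channel sends the corresponding real packets in order of virtual arrival. A packet that arrives virtually at time $a$ takes the first free slot starting at or after $\lceil a\rceil$.
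---

**Theorem 3.** *This policy delivers rates $(1-\epsilon)x$, where $x$ satisfies the utility bound of Proposition 4. Its steady-state mean end-to-end delay, averaged over all packets, is at most*
$$1+\frac{2\theta+1}{\epsilon}\,h^* .$$
*Every policy that delivers rates $x$ has mean delay at least $h^*$.*

*Proof.* See Appendix E. ∎

## V. Conclusion

The net rates of back-pressure need not be loop-free, but the idea of routing along them is sound. In static wired networks with integer data and sticky ties, they approximate a minimum-hop flow within a factor set by local parameters, apart from the dummy-packet term. Uniform ties can lose a polynomial factor.

The route-length and delay bounds are averages over all flows. We have not proved per-flow bounds or bounds under wireless interference. It also remains open whether the lower bound for uniform ties can be attained from the empty state.

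## Appendix

### A. Proof of Proposition 1

Suppose first that $s$ transmits on both of its links in every slot $t\ge1$. The other prices then evolve deterministically by the rule $P'=(P-\text{outflow})^++\text{inflow}$.

| $t$ | $a_1$ | $a_2$ | $a_3$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| 2 | 7 | 0 | 0 | 12 | 0 | 0 |
| 3 | 7 | 22 | 0 | 12 | 36 | 1 |
| 4 | 35 | 0 | 21 | 60 | 0 | 38 |
| 5 | 21 | 44 | 0 | 36 | 72 | 0 |
| 6 | 49 | 0 | 21 | 84 | 0 | 38 |
| 7 | 33 | 44 | 0 | 60 | 72 | 1 |
| 8 | 61 | 0 | 21 | 108 | 0 | 38 |
| 9 | 45 | 44 | 0 | 84 | 72 | 1 |
| 10 | 29 | 44 | 21 | 60 | 72 | 38 |
| 11 | 59 | 0 | 35 | 108 | 0 | 62 |
| 12 | 45 | 44 | 7 | 84 | 72 | 12 |
| 13 | 29 | 44 | 21 | 60 | 72 | 38 |

To justify the supposition, note that the source injects at least 31 packets whenever $P_s\le127$, and sends at most 19 per slot. Hence $P_s[t]\ge\min\{19+12t,\,109\}$ for $t\ge1$. This exceeds the entries for $a_1$ and $b_1$ in every row. The table therefore holds by induction, and it repeats with period three from $t=10$.

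In slots 10, 11 and 12 the prices on the triangle are ordered as
$$a_2>b_3>a_1,\qquad b_3>a_1>a_2,\qquad a_1>a_2>b_3 .$$
Each link of the cycle $a_1\to a_2\to b_3\to a_1$ transmits forward twice and backward once, which gives the stated net rates. The mean prices at $a_2$, $b_3$ and $a_1$ are $88/3$, $112/3$ and $133/3$.

No node sends more than it holds in these three slots, so $z=0$. The destination receives 19 packets per slot, which is its total link capacity. ∎

### B. Proof of Proposition 3

Let $q$ be large, $\ell=32q^2$ and $L=q^3$. Take layers $N_1,\dots,N_\ell$ of $q$ nodes each, and join consecutive layers completely. Join $s$ to all of $N_1$ and $d$ to all of $N_\ell$. Add two further internally disjoint paths from $s$ to $d$, each with $L$ links, called the *long paths*.

Then $\Delta=2q$, $\theta=4q+1$, $\Lambda\le q+2$ and $h^*=\ell+1$. In particular $B=O(q^3)$. Since $\sum_e\mu_e\ge2P_s$, the drift bound (2) gives stability.

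Let $D=\sum_e\bar D_e$. On the long paths $\theta_e=4$, except on the four end links. Lemma 2(a) gives
$$2\bar P_s\le\sum_{e\text{ long}}\bar\mu_e\le\tfrac12D+4L+2\theta .$$
By (3), it follows that $D\le8q^3+O(q^2)$.

By symmetry, all nodes in a layer have the same price at all times. A node in $N_2,\dots,N_{\ell-1}$ thus sends and receives multiples of $q$, so its price is a multiple of $q$. On links between such layers, $D_e[t]\ge qI_e[t]$. The pairing in Theorem 1 gives $\bar I_e\ge|\bar F_e|$.

Let $J$ be the net rate from $s$ into $N_1$. Dummy packets only add flow, so the net rate between any two consecutive layers is at least $J$. Summing over the $\ell-3$ cuts just considered gives $q(\ell-3)J\le D$. Hence $J\le1/2$ for large $q$.

The net rate from $s$ into the long paths is at least $1-J\ge1/2$, and it does not decrease along them. By symmetry the links into $N_1$ all have net rate $J/q$. So net-rate routing sends at least half of the packets along a long path. Therefore $\|\hat r\|_1\ge\hat h\ge q^3/2$, which proves both claims. ∎

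### C. Proof of Lemma 3

Since $\tau_e\le1$, we may assume $\delta:=B/m<1/2$.

Call $(e,t)$ a *break* if $-F_e[t]\notin\mathcal M_e(P[t+1])$, and let $b[t]$ be the expected number of breaks at time $t$. By Lemma 2(b), a break requires either $I_e[t+1]=1$ or a change of the link from busy to idle. Every change from idle to busy has positive dissipation, and the two kinds of change alternate. Proposition 2 thus gives $\bar b\le2B$.

Write $H$ for Shannon entropy, and put
$$\Sigma[t]=\sum_e\mathbb E\log|\mathcal M_e(P[t])|=H(F[t]\mid P[t]).$$
By (1), $P[t]$ is a function of $P[t+1]$, $F[t]$ and $Y[t]=X[t]+Z[t]$. Hence
$$H(P[t])+\Sigma[t]\le H(P[t+1])+H(F[t]\mid P[t+1])+H(Y[t]).\tag{6}$$

Let $\nu_e(\cdot\mid P)$ be uniform on $\mathcal M_e(P)$ with probability $1-\delta$, and uniform on all $2|\mathcal D|+1$ link actions with probability $\delta$. Let $\nu=\prod_e\nu_e$. Separating breaks from other links gives
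$$-\mathbb E\log\nu(-F[t]\mid P[t+1])\le\Sigma[t+1]+2m\delta+b[t]\log\frac{2|\mathcal D|+1}{\delta}.$$

Let $R[t]$ be the expected relative entropy of the law of $-F[t]$ given $P[t+1]$ with respect to $\nu(\cdot\mid P[t+1])$. The last display and (6) give
$$\begin{aligned}R[t]\le{}&\Sigma[t+1]-\Sigma[t]+H(P[t+1])-H(P[t])\\&+H(Y[t])+2B+b[t]\log\frac{2|\mathcal D|+1}{\delta}.\end{aligned}$$
The first line telescopes. Its time average vanishes, because $\Sigma$ is bounded and $P[T]$ takes only polynomially many values in $T$.

A nonnegative integer variable of mean $a$ has entropy at most
$$\psi(a)=(1+a)\log(1+a)-a\log a\le a+a\log(1+1/a).$$
The function $\psi$ is concave and increasing. The vector $Y$ has at most $m|\mathcal D|$ coordinates, and its average total is $\Lambda\le B$. So the average of $H(Y[t])$ is at most $B+B\log(1+m|\mathcal D|/B)$. Therefore
$$\bar R\le CB\log(2+m|\mathcal D|/B).$$

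For $e\in\mathcal S$, let $R_e[t]$ be the relative entropy, with respect to $\nu_e$, of the conditional law that defines $\tau_e[t]$. Apply the chain rule, conditioning first on the links outside $\mathcal S$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_{e\in\mathcal S}\mathbb ER_e[t]\le R[t].$$
Pinsker's inequality gives $\tau_e\le\delta+\sqrt{R_e/2}$, and hence $\tau_e^2\le2\delta^2+R_e$. Sum over $e$, average, and use Jensen's inequality and $2m\delta^2\le B$. ∎

### D. Proof of Theorem 2(b)

**1) The network.** Let $n$ be large, $k=4^n$ and $\ell=Mn$, where $M$ is an even constant chosen in Step 5. The *core* consists of:

- two complete 4-ary trees of depth $n$, with roots $u$ and $v$;
- $k$ *wires*, which are paths of $k$ links matching the leaves of one tree to those of the other;
- two *shortcuts*, which are paths of $\ell$ links from $u$ to $v$.

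Orient the core links from $u$ toward $v$. Attach pendant nodes $s_1,d_2$ to $u$ and $s_2,d_1$ to $v$. Flow $j$ runs from $s_j$ to $d_j$. Then $\Delta=8$, $m=\Theta(k^2)$, $x^*=(1,1)$ and $\mathrm{OPT}(x^*)\le2\ell+4$.

Call a link of a wire or shortcut *inner* if it is neither the first nor the last link of that path.

The core is bipartite. Let $\chi_i\in\{0,1\}$ be a proper coloring. Put $\pi_i=\chi_i$ at interior nodes of the shortcuts and $\pi_i=0$ elsewhere. Start the core at
$$P_i^2=K/2+\chi_i,\qquad P_i^1=P_i^2+\pi_i .$$
Set $P_{s_j}^j=K$ and $P_{d_j}^j=0$. Set the other four pendant prices to $K/2$.

**2) The dynamics.** Suppose that all core prices have so far stayed within $K/5$ of $K/2$. Then in each slot, $s_j$ injects one packet and sends one packet of flow $j$ into the core, and $d_j$ receives one packet of flow $j$. Pendant prices do not change, and no dummy packets occur.

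On the core, put
$$S=P^1+P^2,\qquad Q=P^1-P^2,\qquad \omega_e=w_e^1-w_e^2,\qquad \sigma_e=F_e^1-F_e^2 .$$
If $w_e^1+w_e^2\ne0$, the link rule gives $F_e^1+F_e^2=\operatorname{sgn}(w_e^1+w_e^2)$. It also gives $\sigma_e=\operatorname{sgn}\omega_e$, except that $\sigma_e$ is an independent fair sign when $\omega_e=0$.

The pendant links have no net effect on $S$. Initially, across each core link, $S$ is larger by 2 or 3 at the endpoint with $\chi=1$. One slot lowers this difference by the sum of the two core degrees, which is at least 4. All signs therefore reverse, and the next slot restores $S$. So $S$ has period two, $w_e^1+w_e^2$ never vanishes, and
$$\bar F_e^1=-\bar F_e^2=\bar\sigma_e/2.\tag{7}$$

The difference evolves by
$$Q[t+1]=Q[t]+2(\mathbf 1_u-\mathbf 1_v)-\operatorname{div}\sigma[t].$$
There are three link-disjoint paths from $u$ to $v$, so $\sum_e|\omega_e|\ge3(Q_u-Q_v)$. On every sample path, the increment of $\|Q\|_2^2$ is thus at most
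$$C_n+4(Q_u-Q_v)-2\sum_e|\omega_e|\le C_n-\tfrac23\sum_e|\omega_e|,$$
where $C_n$ does not depend on $K$. Since $\sum_iQ_i$ is conserved and the core is connected, $Q$ is bounded independently of $K$ and $t$.

For large $K$, the supposition therefore holds forever by induction. Hence $x=(1,1)$, $z=0$ and $B=O(\ell)$.

A degree-two node changes $Q$ by an even amount. So $\omega_e$ is always even on inner wire links and always odd on inner shortcut links.

**3) The balance for $Q$.** Define
$$G_e[t]=\omega_e[t](\sigma_e[t]+\sigma_e[t-1])\ge0,\qquad \Gamma=\bar Q_u-\bar Q_v .$$
The computation (4), applied to the bounded process $Q$, gives
$$\sum_e\bar G_e=4\Gamma.\tag{8}$$
Each $\omega_e$ changes by at most 16 per slot. As in Lemma 2(a), every core link satisfies
$$|\bar\omega_e|\le8+\bar G_e/2.\tag{9}$$

**4) A sharper bound on the wires.** Apply Lemma 3 twice, taking $\mathcal S$ to be the inner wire links in even positions and then those in odd positions. This defines $\tau_e$ on every inner wire link, with both neighboring actions included in the conditioning. For large $n$,
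$$\sum_{e\text{ inner wire}}\bar\tau_e^{\,2}\le C\ell n.\tag{10}$$
We claim that on these links the constant in (9) can be removed:
$$|\bar\omega_e|\le4\bar\tau_e+\bar G_e.\tag{11}$$

Write $\omega=\omega_e[t]$, $\omega'=\omega_e[t+1]$ and $\sigma=\sigma_e[t]$. Let $\eta\in\{0,\pm2\}$ be the sum of the signs on the two neighboring links at time $t$. Then
$$\omega'=\omega-2\sigma+\eta .$$

Suppose $\omega$ and $\omega'$ are both nonzero. If their signs differ, then $\omega+\omega'=0$, because both are even and $|\omega-\omega'|\le4$. If their signs agree, then $G_e[t+1]=2|\omega'|\ge4$, and so $|\omega+\omega'|\le2G_e[t+1]$. In all cases,
$$\big|\,\omega+\omega'-\omega'\mathbb 1\{\omega=0\}-\omega\mathbb 1\{\omega'=0\}\big|\le2G_e[t+1].\tag{12}$$

Given $\omega=0$, the sign $\sigma$ is fair and independent of $\eta$. Also, $\omega=\omega'$ when $\eta=2\sigma$. Therefore
$$\mathbb E[\omega'\mathbb 1\{\omega=0\}]=\mathbb E[\eta\mathbb 1\{\omega=0\}]=\mathbb E[2\eta\,\mathbb 1\{\omega'=0,\ \eta=2\sigma\}].$$
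When $\omega'=0$, we have $\omega=2\sigma-\eta$. Checking the three values of $\eta$ shows that
$$2\sigma-\eta+2\eta\mathbb 1\{\eta=2\sigma\}=\sigma(2+|\eta|).$$
It follows that
$$\mathbb E\big[\omega'\mathbb 1\{\omega=0\}+\omega\mathbb 1\{\omega'=0\}\big]=\mathbb E\big[\sigma\,(2+|\eta|)\,\mathbb 1\{\omega'=0\}\big].$$

Both $\eta$ and $\omega'$ are determined by the conditioning that defines $\tau_e[t]$. When $\omega'=0$, the uniform law on $\mathcal M_e(P[t+1])$ gives $F^1-F^2$ mean zero. The conditional mean of $\sigma$ is then at most $2\tau_e[t]$ in absolute value. So the last display is at most $8\,\mathbb E\tau_e[t]$ in absolute value. Averaging (12) proves (11).

**5) Conclusion.** Along each of the $k$ paths from $u$ to $v$ through the trees and one wire, the values $\bar\omega_e$ sum to $\Gamma$. Average over these paths. A tree link receives weight at most $1/4$, and a wire link receives weight $1/k\le1/8$. Use (11) on inner wire links and (9) on the other $2n+2$ links of each path:
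$$\Gamma\le8(2n+2)+\frac18\sum_e\bar G_e+\frac4k\sum_{e\text{ inner wire}}\bar\tau_e .$$
By (8), the middle term equals $\Gamma/2$. There are at most $k^2$ inner wire links, so Cauchy–Schwarz and (10) give
$$\Gamma\le C(n+\sqrt{\ell n})=C(1+\sqrt M)\,n .$$
Here $C$ does not depend on $M$. Fix $M$ large enough that $\Gamma\le(\ell-2)/2$.

On an inner shortcut link, $\omega_e$ is odd. Thus $G_e[t]\ge|\sigma_e[t]+\sigma_e[t-1]|$, which gives $\bar G_e\ge2|\bar\sigma_e|$. By conservation, $\bar\sigma_e$ is constant along each shortcut. Let $J$ be the sum of its two absolute values. Then (8) gives $2(\ell-2)J\le4\Gamma$, so $J\le1$.

By (7) and Lemma 1, each flow crosses the shortcuts at total rate at most $1/2$. At least half of its packets must therefore cross a wire. Hence $\hat h\ge k/2=\Omega(\sqrt m)$, while $h^*\le\ell+2=O(\log m)$. ∎

### E. Proof of Theorem 3

We use the product-form theorem [16] in the following form. Consider an open multiclass network of processor-sharing queues with independent Poisson inputs, Markov routing, and independent service requirements of arbitrary finite-mean distribution. If every queue has load $\rho<1$, then its stationary mean population is $\rho/(1-\rho)$.

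By Lemma 1, each channel of link $e$ has load at most $(1-\epsilon)\|\bar F_e\|_1/c_e\le1-\epsilon$. The mean population of the virtual network is therefore at most $(1-\epsilon)\|\hat r\|_1/\epsilon$. By Little's law and Theorem 1 with $z=0$, its mean delay is at most
$$\frac{\|\hat r\|_1}{\epsilon\|x\|_1}\le\frac{2\theta+1}{\epsilon}\,h^* .$$

It remains to check the real schedule. Number the visits to one channel by their virtual arrival times $a_1\le a_2\le\cdots$, and let $b_j$ be the virtual departure times. Service requirements are equal, so processor sharing preserves this order. Hence $b_j\ge a_i+j-i+1$ for all $i\le j$. The real channel completes visit $j$ at time
$$\max_{i\le j}\big(\lceil a_i\rceil+j-i+1\big)\le\lceil b_j\rceil .$$
Since $b_j$ is the packet's virtual arrival time at its next channel, every real packet is present when it is scheduled. It is delivered less than one slot after its virtual copy. This proves the delay bound. The lower bound $h^*$ was noted in Section II-A. ∎
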